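# Optimal source placement on a generic control domain yields finitely many point sources for every target

Claude

*Autonomous unpublished manuscript*

Optimal control in spaces of measures is used to place point sources, although its solutions need not be finitely supported. We consider elliptic equations in dimension $n\ge2$ with analytic coefficients and non-negative absorption, and control domains at positive distance from the boundary and the observation domain. Without absorption, the observation domain must be interior and have connected complement. We prove that on a generic smooth control domain, the optimal control is unique and is a finite sum of Dirac measures for every target $z$ and every penalty $\alpha>0$, with or without a sign constraint. After an explicit, arbitrarily small smooth random perturbation of an analytic control domain, the number of sources is almost surely $O(\log^{n-1}(2+\|z\|/\alpha))$, simultaneously for all $z$ and $\alpha$. No control domain admits a smaller order.

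## 1 INTRODUCTION

We study the solutions of

$$
(\mathcal P)\qquad\begin{cases}\displaystyle\min_{u\in\mathcal M(K)}\ \tfrac12\|y-z\|^2_{L^2(\omega_o)}+\alpha\|u\|_{\mathcal M(K)}\\[4pt] \text{subject to } Ay=u,\quad y|_{\partial\Omega}=0,\end{cases}
$$

and of the variant $(\mathcal P_+)$ with the additional constraint $u\ge0$. Here $A$ is a second-order elliptic operator on $\Omega\subset\mathbb R^n$. The compact control domain $K\subset\Omega$ is disjoint from the closure of the observation domain $\omega_o$, and $\mathcal M(K)$ is the space of Radon measures with the total variation norm.

Clason and Kunisch [3] proposed these problems as a convex way of choosing the number, positions and strengths of point sources, motivated by light delivery in photochemotherapy; see also [4]. Their computed controls consist of a few spikes, whose number grows as $\alpha$ decreases. The optimality system, however, only confines the support to level sets of the adjoint state. It does not show that the method produces point sources. Later work on stability and on fast algorithms takes finiteness of the active set as a hypothesis [6, 18].

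Finiteness is known under special structure. With finitely many observations, some minimizer is finitely supported [1]. On an analytic curve one can use the identity theorem, and analyticity arguments of this kind appear in [2]. On a surface, an analytic function can be maximal along a curve. Even the number of isolated solutions of an analytic system is not controlled by its growth [5]. The closest results in higher dimensions known to us bound the support of the maximum likelihood estimator for Gaussian mixtures [9, 12], following the one-dimensional result [19]. There the data or the objective are random, so exceptional data remain.

Here we show that one generic choice of the control domain works for all targets at once. We assume analytic coefficients, non-negative absorption and, if there is no absorption, an interior observation domain with connected complement (Assumption 2.1). The following then holds for both problems.

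- For a dense $G_\delta$ set of smooth control domains, the solution is unique and finitely supported for every $z$ and $\alpha>0$. The generic condition does not depend on $\Omega$, $A$ or $\omega_o$ (Theorem 5.2).
- Let an analytic control domain be perturbed by the random Fourier series (2.3) with small amplitude $\sigma$. With probability at least $1-\delta$,
$$
\#\operatorname{supp}u\le C\log^{n-1}\frac{2+\|z\|/\alpha}{\sigma\delta}\qquad\text{for all }z\text{ and all }\alpha>0
$$
(Theorem 5.1).
- On every control domain and for every small $\alpha$, some target of norm at most one produces at least $c\log^{n-1}(1/\alpha)$ sources (Theorem 6.2). On a spherical shell there may be no finitely supported solution (Example 6.1).

The sources lie where $\partial K$ is tangent to a level set of the adjoint state. Each tangency imposes one condition on $K$, while the adjoint states have only $O(\ell^{n-1})$ degrees of freedom at precision $e^{-\ell}$. Two difficulties stand between this count and a proof: the family of adjoint states is infinite-dimensional, and tangency points can cluster at arbitrarily small scales. We replace the true tangencies by exact tangencies of trigonometric polynomials, with an error independent of the distances between the points. We then estimate the volume of a neighborhood of a semialgebraic set of high codimension.

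Several ingredients have precedents. Kaloshin and Hunt [14] use Newton interpolation to obtain quantitative genericity, and Gass and Stecconi [7] use interpolation to handle colliding critical points. Le Gal [16] derives finiteness properties from genericity of smooth functions. Our volume estimate follows the component counting of Vitushkin and Yomdin [22] and of Warren [21]. The order $\ell^{n-1}$ for local approximation of solutions is classical for analytic coefficients; see [10] for rough ones.

Section 2 fixes the setting and recalls the optimality system. Section 3 describes the adjoint state near its active set, and section 4 bounds the number of tangencies of a random hypersurface. The main theorems are proved in section 5, and their sharpness in section 6.

We write $\|\cdot\|$ for the norm of $L^2(\omega_o)$. Functions on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ are expanded as $f=\sum_k\hat f_ke_k$ with $e_k=e^{ik\cdot x}$, and $|k|=\max_l|k_l|$. The real trigonometric polynomials with frequencies $|k|\le D$ form the space $\mathcal T_D$, and $\Pi_D$ is the Fourier truncation onto it.

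## 2 PROBLEM FORMULATION AND OPTIMALITY SYSTEM

The operator and its adjoint are

$$
Ay=-\operatorname{div}(a\nabla y+by)+dy,\qquad A^*p=-\operatorname{div}(a\nabla p)+b\cdot\nabla p+dp .
$$

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected Lipschitz domain, scaled so that $\overline\Omega\subset(-\pi,\pi)^n$. The set $\omega_o\subset\Omega$ is open and non-empty.
2. The coefficients are bounded and real analytic in $\Omega$, the matrix $a$ is symmetric and uniformly positive definite, and $d\ge0$.
3. If $d\equiv0$, then $\overline\omega_o\subset\Omega$ and $\Omega\setminus\overline\omega_o$ is connected.

The convection-diffusion example of [3] satisfies these conditions.

Set $U=\Omega\setminus\overline\omega_o$. For $q\in L^2(\omega_o)$, let $p_q\in H^1_0(\Omega)$ solve $A^*p_q=\chi_{\omega_o}q$. It exists, is unique, and satisfies $\|p_q\|_{H^1}\le C\|q\|$ [8, Ch. 8]. For a measure $u$ with compact support in $U$, the state $y\in L^1(\Omega)$ is defined by transposition [20]. Its restriction $Su=y|_{\omega_o}$ satisfies $\langle Su,q\rangle=\int p_q\,du$.

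We use two classical facts. Let $O\subset\Omega$ be open, let $\Sigma\subset O$ be compact, and let $w\in L^1(O)$ solve $Aw=0$ or $A^*w=0$ in $O$. The constants below do not depend on $w$.

**(E1)** The function $w$ extends holomorphically to complex balls of a fixed radius about the points of $\Sigma$, where it is bounded by $C\|w\|_{L^1(O)}$ (analytic regularity, see [11]).

**(E2)** If $O$ is connected and $B\subset O$ is a ball, then $\max_\Sigma|w|\le C\|w\|_{L^1(B)}^{\vartheta}\|w\|_{L^1(O)}^{1-\vartheta}$ for some $\vartheta\in(0,1)$ (stability of analytic continuation, see [13]).

Control domains are described by real functions $\phi\in C^\infty(\mathbb T^n)$ through

$$K=K_\phi=\{x\in[-\pi,\pi]^n:\phi(x)\le0\}.$$

We call $\phi$ *admissible* if $0$ is a regular value and $\emptyset\ne K_\phi\subset U$.

Both problems have solutions by weak-$\star$ compactness. By convexity, a feasible $u$ with residual $q=z-Su$ is optimal if and only if $\int p_q\,dv\le\alpha\|v\|_{\mathcal M}$ for all feasible $v$, with equality for $v=u$. As in [3], up to the sign of the adjoint state, this gives

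$$
\begin{aligned}
&|p_q|\le\alpha\text{ on }K,&&\operatorname{supp}u\subset\{|p_q|=\alpha\}&&\text{for }(\mathcal P),\\
&p_q\le\alpha\text{ on }K,&&\operatorname{supp}u\subset\{p_q=\alpha\}&&\text{for }(\mathcal P_+).
\end{aligned}\tag{2.1}
$$

It also shows that $q$ is the projection of $z$ onto the closed convex set defined by the inequality in (2.1). Hence $q$ and $Su$ are unique and depend continuously on $z$, and $\|q\|\le\|z\|$.

Define the active set and its largest possible size by

$$
\mathcal A(q)=\{x\in K:p_q(x)=1\},\qquad N(K,M)=\sup\{\#\mathcal A(q):\|q\|\le M,\ p_q\le1\text{ on }K\}.
$$

**Proposition 2.2.** *If $\|z\|/\alpha\le M$ and $N(K,M)<\infty$, then $(\mathcal P)$ and $(\mathcal P_+)$ each have a unique solution, supported in at most $2N(K,M)$ points.*

*Proof.* By (2.1), all solutions are supported in $\mathcal A(q/\alpha)\cup\mathcal A(-q/\alpha)$, and only the first set is needed for $(\mathcal P_+)$. The difference $v$ of two solutions is thus finitely supported, and $Sv=0$. Its state is analytic on the connected set $\Omega\setminus\operatorname{supp}v$ and vanishes on $\omega_o$. It therefore vanishes almost everywhere, so $v=0$. $\square$

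Finally, we specify the random domains. Put $\theta=1/(4n+8)$, and let $\phi_0$ be a real function with

$$|\hat\phi_{0,k}|\le Re^{-|k|^\theta}\qquad\text{for all }k\in\mathbb Z^n.\tag{2.2}$$

Every trigonometric polynomial satisfies (2.2) for some $R$. Every control domain with analytic boundary has such a defining function, obtained by composing its signed distance with a suitable function of Gevrey class $2$. For $0<\sigma\le1$ let

$$
\phi(x)=\phi_0(x)+\sigma\sum_{k\in\mathbb Z^n}\xi_k\,e^{-|k|^\theta}\big(\cos k\cdot x+\sin k\cdot x\big),\tag{2.3}
$$

where the $\xi_k$ are independent and uniform on $[-1,1]$. Every realization is smooth, with $\|\phi-\phi_0\|_{C^j}\le C_j\sigma$ for all $j$.

## 3 THE ADJOINT STATE NEAR THE ACTIVE SET

Fix a compact set $K_0\subset U$ and $\rho>0$. In this section $\phi$ is admissible, $K=K_\phi\subset K_0$, and each point of $\partial K$ lies on a closed ball of radius $\rho$ contained in $K$. Constants depend only on $\Omega,A,\omega_o,K_0$ and $\rho$. After decreasing $\rho$, (E1) shows that every $p_q$ is holomorphic and bounded by $C\|q\|$ on the complex balls of radius $8\rho$ centered in $K_0$.

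Let $M\ge2$, $\|q\|\le M$ and $p_q\le1$ on $K$. Then $P=1-p_q$ is non-negative on $K$ and satisfies $A^*P=d\ge0$ in $U$. We first show that its gradient is nearly constant on a neighborhood of polylogarithmic size of each active point.

**Lemma 3.1.** *Every $x_0\in\mathcal A(q)$ lies on $\partial K$, and $\gamma=|\nabla P(x_0)|\ge M^{-C}$. With $r=c(\log M)^{-2n-4}$,*

$$|\nabla P(x)-\nabla P(x_0)|\le\gamma/4\qquad\text{for all }x\in\mathbb C^n,\ |x-x_0|\le r.$$

*Proof. Step 1.* We claim that every closed ball $B\subset K_0$ of radius $\rho$ satisfies

$$\|P\|_{L^1(B)}\ge M^{-C}.\tag{3.1}$$

Let $\eta_B\ge0$ be a translate of a fixed non-zero bump function, supported in the concentric ball $\frac12B$. If $d\not\equiv0$, then $\int d\,\eta_B>0$ by analyticity, uniformly in $B$ by compactness. Since $\int d\,\eta_B=\int PA\eta_B$, the claim follows.

If $d\equiv0$, choose a smooth open set $O$ with $\overline\omega_o\subset O\Subset\Omega$. Let $A^*w=0$ in $\Omega\setminus\overline O$, with $w=1$ on $\partial O$ and $w=0$ on $\partial\Omega$. Fix $x_*\in\Omega\setminus\overline O$ with $w(x_*)\le\frac12$, and let $s$ be the maximum of $|P|$ on $\partial O\cup\{x_*\}$. The maximum principle gives

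$$1-s\le p_q(x_*)\le(1+s)w(x_*)\le(1+s)/2,$$

so $s\ge\frac13$. By (E2) on the connected set $U$, we get $\frac13\le C\|P\|_{L^1(B)}^\vartheta M^{1-\vartheta}$. The constants are uniform because each $B$ contains one of finitely many fixed balls. This proves (3.1).

*Step 2.* If $x_0$ were interior to $K$, the strong maximum principle would make $P$ vanish on a component of $K$, contradicting (3.1). So $x_0\in\partial K$. Let $B\subset K$ be a ball of radius $\rho$ with $x_0\in\partial B$. We show that

$$\|P\|_{L^1(B)}\le C\gamma .\tag{3.2}$$

Solve $A\psi_1=1$ and $A\psi_2=\eta_B$ in $B$ with zero boundary values. The solution operator preserves positivity, since its adjoint does. By Hopf's lemma and compactness of the set of centers, $\psi=C\psi_2-\psi_1\ge0$ for a uniform $C$. With the outer normal $\mathbf n$, Green's formula yields

$$
\int_BP\,(C\eta_B-1)=\int_B\psi\,A^*P-\int_{\partial B}P\,a\nabla\psi\cdot\mathbf n\ge0 .
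$$

The weak Harnack inequality [8, Th. 8.18] now gives $\int_BP\le C\inf_{\frac12B}P$. The barrier in Hopf's lemma [8, Lemma 3.4] gives $\inf_{\frac12B}P\le C\gamma$. This proves (3.2), and $\gamma\ge M^{-C}$ follows from (3.1).

*Step 3.* Let $h$ be the Taylor polynomial of $P$ of degree $J$ at the center of $B$. On the concentric complex ball of radius $2\rho$, the difference $P-h$ and its first two derivatives are bounded by $CM2^{-J}$. This is at most $\gamma$ for a suitable $J=\lceil C\log M\rceil$. By (3.2), $\|h\|_{L^1(B)}\le C\gamma$.

Markov's inequality on a ball [15] states that

$$\|\nabla h\|_{L^\infty(B)}\le\rho^{-1}J^2\|h\|_{L^\infty(B)}.$$

Thus $|h|$ is at least half its maximum on a subset of $B$ of volume $cJ^{-2n}$, and so $\|h\|_{L^\infty(B)}\le CJ^{2n}\gamma$. Iterating Markov's inequality gives

$$|\partial^\nu h(x_0)|\le C(J^2/\rho)^{|\nu|}J^{2n}\gamma$$

for every multi-index $\nu$. Expanding at $x_0$, we find $|\nabla^2P|\le CJ^{2n+4}\gamma$ on the complex ball of radius $\rho J^{-2}$ about $x_0$. The last assertion follows. $\square$

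We now express this information in a form that no longer refers to the differential equation. Let $\mathcal B\subset C^\infty(\mathbb T^n)$ be the Beurling algebra with norm

$$\|f\|_{\mathcal B}=\sum_k|\hat f_k|\,e^{|k|^\theta}.$$

Subadditivity of $|k|^\theta$ gives $\|fg\|_{\mathcal B}\le\|f\|_{\mathcal B}\|g\|_{\mathcal B}$. For vector fields we add the norms of the components. We put $\|f\|_{\mathcal B^1}=\|f\|_{\mathcal B}+\|\nabla f\|_{\mathcal B}$.

**Definition 3.2.** Let $\ell\in\mathbb N$, and let $E\subset\mathcal T_{\ell^3}$ be a subspace. A finite set $\mathcal X\subset\mathbb T^n$ is an *$(\ell,E)$-tangency set* of $\phi\in C^\infty(\mathbb T^n)$ if there are a real function $F$, a polynomial $Q\in E$ and a real vector field $W$ such that

1. $\|F\|_{\mathcal B^1}\le1$, $\ \|F-Q\|_{\mathcal B^1}\le e^{-3\ell}$ and $\|W\|_{\mathcal B}\le e^{\ell}$;
2. $W\cdot\nabla F=1$ in a neighborhood of $\mathcal X$;
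3. $\phi=F=0$ and $\nabla\phi\in\mathbb R\nabla F$ at every point of $\mathcal X$.

**Proposition 3.3.** *There are subspaces $E_\ell\subset\mathcal T_{\ell^3}$ with $\dim E_\ell\le C\ell^{n-1}$, independent of $\phi$, $q$ and $M$, such that for $\ell\ge C\log M$ every finite subset of $\mathcal A(q)$ is an $(\ell,E_\ell)$-tangency set of $\phi$.*

*Proof.* Integrating by parts and optimizing over $j$ shows that

$$
|\partial_l^jf|\le\Lambda\,(C/s)^j(j!)^2\ \text{ for all }j,l\quad\Longrightarrow\quad|\hat f_k|\le C\Lambda\,e^{-c\sqrt{s|k|}}.\tag{3.3}
$$

Fix an open set $U_1$ with $K_0\subset U_1\Subset U$, and a cutoff $\zeta\in C_c^\infty(U_1)$ of Gevrey class $2$ that equals $1$ near $K_0$. If $w$ is constant or solves $A^*w=0$ in $U_1$, then (E1) and (3.3) give

$$
\|\zeta w\|_{\mathcal B^1}\le C\|w\|_{L^1(U_1)},\qquad\|\zeta w-\Pi_{\ell^3}(\zeta w)\|_{\mathcal B^1}\le Ce^{-c\ell^{3/2}}\|w\|_{L^1(U_1)}.\tag{3.4}
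$$

Hence $F=\zeta P/(C_1M)$ satisfies $\|F\|_{\mathcal B^1}\le1$ for a suitable constant $C_1$. At an active point, $P|_{\partial K}$ is minimal and $\nabla P\ne0$. This gives condition 3.

*Construction of $Q$.* Cover $\overline U_1$ by finitely many balls such that every $p_q$ is holomorphic and bounded by $C\|q\|$ on the concentric complex balls of twice the radius. Let $H\subset L^2(\omega_o)$ consist of those $q'$ for which all derivatives of $p_{q'}$ of order at most $6\ell$ vanish at the centers.

The equation $A^*p=0$ can be solved for $\partial_n^2p$. It therefore suffices to require the vanishing of those $\partial^\nu p_{q'}$ with $\nu_n\le1$, and $\dim H^\perp\le C\ell^{n-1}$. By the Schwarz lemma, $|p_{q'}|\le C2^{-6\ell}\|q'\|$ on $U_1$ for $q'\in H$. Define

$$E_\ell=\{\Pi_{\ell^3}(\zeta(\lambda+p_{q'})):\lambda\in\mathbb R,\ q'\in H^\perp\}.$$

Let $q_1$ be the orthogonal projection of $q$ onto $H^\perp$, and put $Q=\Pi_{\ell^3}(\zeta(1-p_{q_1}))/(C_1M)$. For large $\ell$, (3.4) yields

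$$\|F-Q\|_{\mathcal B^1}\le C\big(2^{-6\ell}+e^{-c\ell^{3/2}}\big)\le e^{-3\ell}.$$

*Construction of $W$.* By Lemma 3.1, $|\sum_l(\partial_lP)^2|\ge\gamma^2/4$ on the complex ball of radius $r$ about each active point. Thus $\nabla P/|\nabla P|^2$ extends holomorphically to these balls and is bounded there by $M^C$.

Let $\chi$ be the indicator function of the $r/4$-neighborhood of $\mathcal A(q)$, convolved with a mollifier of Gevrey class $2$ and radius $r/8$. Then

$$W=C_1M\,\chi\,\nabla P/|\nabla P|^2$$

satisfies condition 2. Cauchy's estimates give $|\partial_l^jW|\le M^C(C/r)^j(j!)^2$. By (3.3),

$$\|W\|_{\mathcal B}\le M^C\sum_k\exp\big(|k|^\theta-c\sqrt{r|k|}\big).$$

For $|k|\ge(2/c)^4r^{-2}$, the summand is at most $\exp(-|k|^{1/4})$. The other terms contribute at most $Cr^{-2n}\exp(Cr^{-2\theta})$. Our choice of $\theta$ gives $r^{-2\theta}\le C\log M$. Hence $\|W\|_{\mathcal B}\le M^C\le e^\ell$ for $\ell\ge C\log M$. $\square$

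## 4 TANGENCIES OF A RANDOM HYPERSURFACE

In this section $E\subset\mathcal T_{\ell^3}$ is any subspace and $N$ is an even integer. We assume and set

$$\max(4,2\dim E)\le N\le\ell^{4n},\qquad D=\ell^{5n/\theta},\qquad m=\dim\mathcal T_D=(2D+1)^n.\tag{4.1}$$

The integer $\ell$ is larger than a constant depending only on $n$. Note that $D$ and $m$ are polynomial in $\ell$.

The first lemma provides a truncation that preserves tangencies. Its bounds do not deteriorate when points collide.

**Lemma 4.1.** *For any $x_1,\dots,x_N\in\mathbb T^n$ there is a linear projection $T:C^\infty(\mathbb T^n)\to\mathcal T_D$ such that $Tf$ and $f$ have the same values and gradients at these points. Its complex-linear extension satisfies*

$$\|Te_k\|_{\mathcal B}\le(3|k|)^{3nN}\le e^{|k|^\theta/2}\qquad\text{for }|k|>D.\tag{4.2}$$

*In particular, $\|Tf\|_{\mathcal B}\le\|f\|_{\mathcal B}$.*

*Proof.* Fix a coordinate $l$, and let $w_0,\dots,w_{2N-1}$ list each of the numbers $e^{ix_{j,l}}$, $j=1,\dots,N$, twice. For $s\ge0$, the Hermite interpolant of $w^s$ at these nodes has the Newton form

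$$\sum_{j<2N}c_j\prod_{t<j}(w-w_t).$$

The divided difference $c_j$ is a sum of $\binom sj$ monomials in the nodes, so $|c_j|\le s^j$. The moduli of the coefficients of the interpolant therefore sum to at most $(1+2s)^{2N}$. For negative powers we take the complex conjugate on the unit circle.

For $|k|>D$, define $Te_k$ by replacing each factor $e^{ik_lx_l}$ of $e_k$ by its interpolant. This preserves values and gradients at the given points, and the result has degree less than $2N\le D$. Hence

$$\|Te_k\|_{\mathcal B}\le e^{2N}(3|k|)^{2nN}\le(3|k|)^{3nN}.$$

The second inequality in (4.2) follows from $N\le|k|^{4\theta/5}$. Set $Te_k=e_k$ for $|k|\le D$, and extend by Fourier series. Since $Te_{-k}=\overline{Te_k}$, real functions have real images. $\square$

Let $Z\subset\mathcal T_D$ be the set of all $\psi$ for which there are $Q\in E$, distinct points $x_1,\dots,x_N$ and real numbers $\mu_1,\dots,\mu_N$ with

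$$\psi(x_j)=Q(x_j)=0,\qquad\nabla Q(x_j)\ne0,\qquad\nabla\psi(x_j)=\mu_j\nabla Q(x_j)\qquad\text{for all }j.\tag{4.3}$$

**Lemma 4.2.** *Let $\phi$ have an $(\ell,E)$-tangency set of $N$ points, and let $T$ be the projection for these points. Then there is $\tilde\phi\in Z$ with*

$$\|\tilde\phi-T\phi\|_{\mathcal B}\le8De^{-2\ell}\|T\phi\|_{\mathcal B}.$$

*Proof.* Let $X$ be a real vector field with $\|X\|_{\mathcal B}\le2e^{-2\ell}$, and let $\psi\in\mathcal T_D$. Since $\psi\circ(\mathrm{id}+X)=\sum_k\hat\psi_ke_k\exp(ik\cdot X)$, the algebra property gives

$$\|\psi\circ(\mathrm{id}+X)-\psi\|_{\mathcal B}\le\big(e^{D\|X\|_{\mathcal B}}-1\big)\|\psi\|_{\mathcal B}\le4De^{-2\ell}\|\psi\|_{\mathcal B}.\tag{4.4}$$

Take $F,Q,W$ from Definition 3.2. On the ball of real functions $t$ with $\|t\|_{\mathcal B}\le2e^{-3\ell}$, consider

$$G(t)=F-Q\circ(\mathrm{id}+tW)+t\,W\cdot\nabla F .$$

We have $\|G(0)\|_{\mathcal B}\le e^{-3\ell}$. The derivative $G'(t)$ is multiplication by

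$$W\cdot\big(\nabla F-(\nabla Q)\circ(\mathrm{id}+tW)\big).$$

By (4.4) and $\|\nabla Q\|_{\mathcal B}\le2$, its norm is at most $e^\ell(e^{-3\ell}+8De^{-2\ell})\le\frac12$. So $G$ is a contraction of the ball and has a fixed point $t$.

The map $\Psi=\mathrm{id}+tW$ is a diffeomorphism of $\mathbb T^n$, because $\mathcal B$ embeds continuously in $C^1$. Near the tangency set we have $W\cdot\nabla F=1$, and the fixed point equation becomes

$$Q\circ\Psi=F.$$

Next define $L:\mathcal T_D\to\mathcal T_D$ by $L\psi=T(\psi\circ\Psi)$. By (4.4) and Lemma 4.1, the operator $L-I$ has norm at most $4De^{-2\ell}\le\frac12$. Thus $\tilde\phi=L^{-1}T\phi$ exists and satisfies the asserted estimate.

Since $T(\tilde\phi\circ\Psi)=T\phi$, the functions $\tilde\phi\circ\Psi$ and $\phi$ have the same values and gradients on the tangency set. By the chain rule, $\tilde\phi$ and $Q$ satisfy (4.3) at its $N$ distinct images under $\Psi$. $\square$

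We write $b_0$ for the number of connected components. A *$k$-flat* is a translate of a $k$-dimensional coordinate subspace.

**Lemma 4.3.** *The set $Z$ is semialgebraic of dimension at most $m-N/2$. In any affine coordinates on $\mathcal T_D$, every $k$-flat $V$ with $k\ge N/2$ satisfies $b_0(Z\cap V)\le\beta^k$, where $\beta=(2D^3)^{4n+5}$.*

*Proof.* Represent $x_j$ by the vector $\mathbf x_j\in\mathbb R^{2n}$ of the cosines and sines of its coordinates, subject to the equations of the torus. With one more variable $\tau$, the open conditions in the definition of $Z$ become

$$\tau\prod_j|\nabla Q(x_j)|^2\prod_{i<j}|\mathbf x_i-\mathbf x_j|^2=1.$$

Thus $Z$ is the projection of a real algebraic set defined by equations of degree at most $D^3$.

The tuples $(Q,(x_j),(\mu_j))$ with distinct $x_j$ and $Q(x_j)=0\ne\nabla Q(x_j)$ form a manifold of dimension $\dim E+nN$. For each tuple, (4.3) prescribes the values and gradients of $\psi$ at $N$ distinct points. These $(n+1)N$ conditions are independent on $C^\infty(\mathbb T^n)$, and hence on $\mathcal T_D$ by Lemma 4.1. Therefore

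$$\dim Z\le m+\dim E-N\le m-N/2.$$

If $\psi$ is restricted to $V$, the number of variables is

$$v=k+\dim E+2nN+N+1\le(4n+5)k.$$

By Milnor's theorem [17], a subset of $\mathbb R^v$ defined by polynomial equations of degree at most $D^3$ has at most $(2D^3)^v$ components. Projection cannot increase this number. $\square$

The dimension $m$ is much larger than $N$. We therefore need a volume estimate that contains no factor exponential in $m$.

**Lemma 4.4.** *Let $Z\subset\mathbb R^m$ be semialgebraic with $\dim Z\le m-\kappa$. Suppose that $b_0(Z\cap V)\le\beta^k$ for all $k$-flats $V$ with $k\ge\kappa$, where $\beta\ge1$. Let $1/\varepsilon\in\mathbb N$ and $m\beta\varepsilon\le\frac12$. If $\xi$ is uniform on $[-1,1]^m$, then*

$$\mathbb P\big(Z\cap(\xi+[-\varepsilon,\varepsilon]^m)\ne\emptyset\big)\le4(m\beta\varepsilon)^\kappa .$$

*Proof.* Let parallel hyperplanes $H_1,\dots,H_s$ divide $\mathbb R^m$ into closed slabs $S_0,\dots,S_s$, two of which are half-spaces. For every semialgebraic set $Y$,

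$$\sum_ib_0(Y\cap S_i)\le b_0(Y)+\sum_ib_0(Y\cap H_i).\tag{4.5}$$

To see this, form a graph whose vertices are the components of the sets $Y\cap S_i$. Each component of a set $Y\cap H_i$ is an edge joining the two vertices that contain it. The components of the graph partition $Y$ into finitely many relatively closed sets, so there are at most $b_0(Y)$ of them. In any graph, the number of vertices is at most the number of edges plus the number of components. This gives (4.5).

Now take a grid with $s$ hyperplanes in each coordinate direction, and apply (4.5) in one direction after another. The number of closed cells meeting $Z$ is then at most $\sum_Vb_0(Z\cap V)$. Here $V$ runs through all intersections of at most one hyperplane from each direction. Among these there are $\binom mks^{m-k}$ flats of dimension $k$.

Write $\xi=\xi^0+2\varepsilon j$, where $\xi^0\in[-1,-1+2\varepsilon)^m$ and $j\in\{0,\dots,1/\varepsilon-1\}^m$ are independent and uniform. For fixed $\xi^0$, the $\varepsilon^{-m}$ cubes $\xi+[-\varepsilon,\varepsilon]^m$ are cells of a grid with $s=1+1/\varepsilon$.

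If $k<\kappa$, every projection of $Z$ onto $m-k$ coordinates is a null set. So for almost every $\xi^0$, the grid flats of dimension $k<\kappa$ miss $Z$. The conditional probability given $\xi^0$ is then at most

$$\varepsilon^m\sum_{k\ge\kappa}\binom mk(1+1/\varepsilon)^{m-k}\beta^k\le e^{m\varepsilon}\sum_{k\ge\kappa}(m\beta\varepsilon)^k\le4(m\beta\varepsilon)^\kappa.\qquad\square$$

**Proposition 4.5.** *Assume (4.1), and let $\phi$ be given by (2.2) and (2.3), with $\ell\ge\ell_0(n,R)$ and $e^{-\ell}\le\sigma\le1$. Outside an event of probability at most $e^{-\ell}$, the function $\phi$ has a neighborhood in $C^\infty(\mathbb T^n)$ in which no function has an $(\ell,E)$-tangency set of $N$ points.*

*Proof.* We have $|\hat\phi_k|\le(R+1)e^{-|k|^\theta}$, so $\|\Pi_D\phi\|_{\mathcal B}\le(R+1)m$. By (4.2), for every choice of the $N$ points,

$$\|T\phi-\Pi_D\phi\|_{\mathcal B}\le(R+1)\sum_{|k|>D}e^{-|k|^\theta/2}\le\tfrac12e^{-2\ell}.$$

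The first bound in (4.2) is polynomial in $k$ and independent of the points. Hence $\phi$ has a $C^\infty$-neighborhood on which $\|T\phi'-\Pi_D\phi\|_{\mathcal B}\le e^{-2\ell}$ for every choice of points.

Suppose that some $\phi'$ in this neighborhood has an $(\ell,E)$-tangency set of $N$ points. Lemma 4.2 gives $\tilde\phi\in Z$ with

$$\|\tilde\phi-\Pi_D\phi\|_{\mathcal B}\le e^{-2\ell}\big(1+8D((R+1)m+1)\big)\le\sigma2^{-\ell-1}.$$

The last step uses $\sigma\ge e^{-\ell}$ and $e>2$.

Use $(\xi_k)_{|k|\le D}$ from (2.3) as affine coordinates on $\mathcal T_D$. In these coordinates $\Pi_D\phi$ is uniform on $[-1,1]^m$, and it differs from $\tilde\phi$ by at most $2^{-\ell}$ in each coordinate. By Lemmas 4.3 and 4.4, the probability of being this close to $Z$ is at most $4(m\beta2^{-\ell})^{N/2}$. Since $N\ge4$ and $m\beta$ is polynomial in $\ell$, this is at most $e^{-\ell}$ for large $\ell$. $\square$

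## 5 NUMBER OF POINT SOURCES

We can now prove the main result. The exceptional event does not depend on the target or the penalty.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $\phi_0$ be admissible and satisfy (2.2). There are $\sigma_0\in(0,1]$ and $C>0$, depending only on $\Omega,A,\omega_o$ and $\phi_0$, with the following property.*

*Let $0<\sigma\le\sigma_0$ and $0<\delta<1$. Every realization $\phi$ of (2.3) is admissible. Outside an event of probability at most $\delta$, for every $z\in L^2(\omega_o)$ and every $\alpha>0$, each of $(\mathcal P)$ and $(\mathcal P_+)$ with $K=K_\phi$ has a unique solution, and this solution has the form*

$$u=\sum_{j=1}^{N}u_j\delta_{x_j},\qquad x_j\in\partial K,\qquad N\le C\log^{n-1}\frac{2+\|z\|/\alpha}{\sigma\delta}.$$

*In particular, almost surely there is $C_\phi<\infty$ such that $N\le C_\phi\log^{n-1}(2+\|z\|/\alpha)$ for all $z$ and $\alpha$.*

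*Proof.* We have $\|\phi-\phi_0\|_{C^2}\le C\sigma$. For small $\sigma_0$, all realizations are therefore admissible and satisfy the hypotheses of section 3 with the same $K_0$ and $\rho$. Take the deterministic spaces $E_\ell$ from Proposition 3.3, and put

$$N_\ell=2\dim E_\ell+4\le C\ell^{n-1}.$$

Increase $\ell_0$ so that (4.1) holds for all $\ell\ge\ell_0$, and let $\ell_1=\lceil\max(\ell_0,\log\frac2{\sigma\delta})\rceil$.

By Proposition 4.5, outside an event of probability at most $\sum_{\ell\ge\ell_1}e^{-\ell}\le\delta$, the function $\phi$ has no $(\ell,E_\ell)$-tangency set of $N_\ell$ points for any $\ell\ge\ell_1$. Given $M\ge2$, apply Proposition 3.3 with $\ell=\max(\ell_1,\lceil C\log M\rceil)$. It follows that

$$N(K,M)<N_\ell\le C\log^{n-1}\frac M{\sigma\delta}.$$

Now use Proposition 2.2 with $M=2+\|z\|/\alpha$. The sources lie on $\partial K$ by Lemma 3.1. Letting $\delta\to0$ along a sequence gives the last assertion. $\square$

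If only finiteness is required, one generic condition serves all operators and observation domains.

**Theorem 5.2.** *There is a dense $G_\delta$ set $\mathcal G\subset C^\infty(\mathbb T^n)$, depending only on $n$, with the following property. Let $\phi\in\mathcal G$, and let $\Omega,A,\omega_o$ be any data satisfying Assumption 2.1 for which $\phi$ is admissible. Then for every $z\in L^2(\omega_o)$ and every $\alpha>0$, each of $(\mathcal P)$ and $(\mathcal P_+)$ with $K=K_\phi$ has a unique solution, which is a finite sum of Dirac measures.*

*Moreover, for every $\phi_0$ satisfying (2.2) and every $\sigma\in(0,1]$, the function (2.3) belongs to $\mathcal G$ almost surely.*

*Proof.* Take $E=\mathcal T_{\ell^3}$ and $N=2(2\ell^3+1)^n$, so that (4.1) holds for large $\ell$. Let $\mathcal G_\ell$ be the interior of the set of smooth functions without an $(\ell,E)$-tangency set of $N$ points. Define

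$$\mathcal G=\bigcap_j\bigcup_{\ell\ge j}\mathcal G_\ell .$$

By Proposition 4.5 and the Borel–Cantelli lemma, the function (2.3) almost surely lies in $\mathcal G_\ell$ for all large $\ell$. Since $\phi_0$ may be any trigonometric polynomial and $\sigma$ may be arbitrarily small, $\mathcal G$ is dense.

Let $\phi\in\mathcal G$ be admissible for given data, and let $M\ge2$. Apply section 3 with $K_0=K_\phi$. Since $E_\ell\subset\mathcal T_{\ell^3}$, Proposition 3.3 shows that for all large $\ell$, finite subsets of the active sets counted by $N(K_\phi,M)$ are $(\ell,\mathcal T_{\ell^3})$-tangency sets. Choosing such an $\ell$ with $\phi\in\mathcal G_\ell$ gives $N(K_\phi,M)<\infty$. Proposition 2.2 completes the proof. $\square$

**Remark 5.3** (Exactness of the relaxation). Consider the non-convex problem of minimizing the same cost over the positions and strengths of at most $N$ point sources. In the setting of Theorem 5.1, it has the same optimal measure as the convex problem whenever $N$ is at least the stated bound.

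**Remark 5.4** (Boundary conditions). If $d\not\equiv0$, the boundary condition is used only for the well-posedness of the state and adjoint equations. Theorems 5.1 and 5.2 therefore also hold for the Robin problem that models photon transport in [3], provided that $K\subset\Omega\setminus\overline\omega_o$.

## 6 SHARPNESS

Some condition on the control domain is necessary, even for the homogeneous illumination target of [3].

**Example 6.1.** Let $A=-\Delta$, and let $\Omega=B_3$ and $\omega_o=B_{1/2}$ be balls centered at the origin. Take $K=\{1\le|x|\le2\}$, $z\equiv1$ and $0<\alpha<\max_Kp_z$. By (2.1), the optimal observation $Su$ is not zero.

Averaging a solution over all rotations gives another solution. Its state is radial and harmonic in $B_1$, and hence constant there. So every solution has the same non-zero constant state on $\omega_o$. If a solution $u$ were finitely supported, its state would be constant almost everywhere by analytic continuation, and $u=-\Delta y=0$. Thus neither problem has a finitely supported solution.

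Part 3 of Assumption 2.1 cannot simply be dropped either. Suppose that $d\equiv0$ and that $\omega_o$ is a spherical shell enclosing $K$, with its outer ball contained in $\Omega$. Take a smooth $p$ that equals $\alpha$ inside the shell and $0$ outside it. Then every $u\ge0$ on $K$ is optimal for the target $z=Su+A^*p$, whatever the shape of $K$.

Finally, the order in Theorem 5.1 cannot be improved on any control domain.

**Theorem 6.2.** *Let Assumption 2.1 hold, let $K=K_\phi$ with $\phi$ admissible, and consider either $(\mathcal P)$ or $(\mathcal P_+)$. There is $c>0$ such that for every sufficiently small $\alpha>0$, there is a target with $\|z\|\le1$ for which every solution satisfies*

$$\#\operatorname{supp}u\ge c\log^{n-1}(1/\alpha).$$

*Proof.* Translate so that $0$ is interior to $K$, and write $x=(x',x_n)$. Let $h(x')$ be a real polynomial of degree at most $L\ge1$. By the linear Cauchy–Kovalevskaya theorem [11, §9.4], the problem

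$$A^*w=0,\qquad w=h,\quad\partial_nw=0\ \text{ on }\{x_n=0\}$$

has a solution on a closed ball $B\subset K$ about $0$ that does not depend on $h$. Its $C^1(B)$ norm is bounded by a constant times the maximum of $|h|$ on a fixed complex polydisc. With $\Gamma=\frac14B\cap\{x_n=0\}$, the standard growth estimate for polynomials bounds this maximum by $e^{CL}\|h\|_{L^2(\Gamma)}$.

Let $v_h$ be the measure $h\,dx'$ on $\Gamma$, and let $y_h$ be its state. Take a smooth cutoff $\eta$ supported in the interior of $B$ and equal to $1$ on $\frac12B$. Then

$$\|h\|_{L^2(\Gamma)}^2=\int\eta w\,dv_h=\int y_hA^*(\eta w)\le e^{CL}\|h\|_{L^2(\Gamma)}\sup_{B\setminus\frac12B}|y_h|.$$

Apply (E2) on the connected set $\Omega\setminus\frac14B$, with a ball contained in $\omega_o$. This bounds the supremum by $C\|Sv_h\|^\vartheta\|h\|_{L^2(\Gamma)}^{1-\vartheta}$. Consequently,

$$\|h\|_{L^\infty(\Gamma)}\le e^{C_2L}\|Sv_h\|.\tag{6.1}$$

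In particular, the space $Y=\{Sv_h:\deg h\le L\}$ has dimension $\binom{L+n-1}{n-1}$.

Fix $c_0>0$ such that $|h|\le2c_0$ on $\Gamma$ implies $\|v_h\|_{\mathcal M}\le1$ and $\|Sv_h\|\le1$. Put $z_0=Sv_{c_0}$ and $s=c_0e^{-C_2L}$. By (6.1), every $z\in Y$ with $\|z-z_0\|\le s$ has norm at most one and equals $Sv$ for some $v\ge0$ of mass at most one. Comparison with $v$ shows that an optimal control $u(z)$ satisfies $\frac12\|Su(z)-z\|^2\le\alpha$.

Choose the largest $L$ for which $\alpha\le s^2/8$. Then $L\ge c\log(1/\alpha)$ for small $\alpha$, and $\|Su(z)-z\|\le s/2$. Let $\pi$ be the orthogonal projection onto $Y$. The continuous map $z\mapsto\pi Su(z)$ moves each point of the ball of radius $s$ about $z_0$ by at most $s/2$. By Brouwer's theorem, its image contains the ball of radius $s/2$ about $z_0$ in $Y$.

Suppose that each of these targets had a solution supported in at most $N$ points. The smaller ball would then lie in the image of the smooth map

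$$(\mathbb R\times U)^N\to Y,\qquad(u_j,x_j)_j\mapsto\sum_ju_j\,\pi S\delta_{x_j}.$$

This image is a null set unless $(n+1)N\ge\dim Y$. Hence for one of these targets, every solution has at least $\dim Y/(n+1)\ge c\log^{n-1}(1/\alpha)$ points in its support. $\square$

## 7 CONCLUSION

Under Assumption 2.1, and for a generic smooth control domain separated from the observation, the measure space formulation selects a unique finite configuration of point sources for every target. For the random domains (2.3), the worst-case number of sources over targets of norm at most one almost surely has the exact order $\log^{n-1}(1/\alpha)$.

The argument does not decide whether a prescribed domain has this property, and the constants have not been optimized. Gevrey cutoffs are essential in Proposition 3.3, so the case of generic analytic domains in dimension three and higher remains open. It would also be useful to know whether analyticity of the coefficients can be replaced by smoothness.
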